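# When Can Lags Replace Noise? Sharp Conditions for Benign Overfitting in Large Gaussian Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Ma, Neuhierl and Shi show that ridgeless regression attains oracle forecast accuracy in a factor model once enough noise predictors are added, and they argue that extra lags cannot play this role. This paper determines how far lags can go. We fit a ridgeless VAR($L$) to $T$ observations on $N$ series from a Gaussian dynamic factor model with regular spectra and common factor strength $\psi\to\infty$. Each equation has $p=NL$ predictors and $n=T-L$ observations. We assume that $L$ and $n$ diverge, that $p/n$ stays above and away from one, that $T^{1/2+\delta}\le N\le T^{1/\delta}$, and that $L/T$ or $\psi/N$ is polynomially small. We obtain the asymptotic mean squared error of the next-period forecast, with matching lower and upper bounds on its gap to the oracle. If the idiosyncratic errors are serially independent and the target's common component is predictable, lags attain the oracle if and only if $n\ll p\ll n\psi$. This is the window previously shown to suffice for noise. If the target's idiosyncratic spectrum differs in shape from the panel average, no lag order in our range attains the oracle.

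## 1 Introduction

Economic panels rarely contain many more series than time periods. A forecaster who wants the implicit regularization of a heavily overparameterized regression must therefore create predictors. Liao, Ma, Neuhierl and Shi (2023), henceforth LMNS, propose to draw them at random. With $p$ predictors, $n$ observations and factor strength $\psi$, they prove that the ridgeless forecast attains the oracle mean squared error (MSE) when $n\ll p\ll n\psi$ and the idiosyncratic errors are serially independent.

Lags are the obvious alternative to random draws. LMNS discover that the ridgeless AR($L$) and AR($T-L$) forecasts of a scalar series coincide, and they conclude that lags are no substitute for noise. Their supplement carries this conclusion to vector autoregressions by simulations and an identity for the sum of the design eigenvalues. This raises two questions. Is there really an obstruction when a whole panel is lagged? If so, how large is it?

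We answer both for stationary Gaussian factor panels with regular spectra and $T^{1/2+\delta}\le N\le T^{1/\delta}$. We take $L$ and $T-L$ to diverge, with $p\ge(1+\delta)n$. Every such lag order is covered when $\psi\le NT^{-\delta}$. For stronger factors we also require $L\le T^{1-\delta}$.

There are three results. The first is a *pooled representation* (Proposition 1). The ridgeless VAR($L$) forecast equals the forecast from one scalar AR($T-L$) fitted to all series together. This elementary identity is the panel form of the LMNS symmetry.

The second shows that *lags act as colored noise* (Theorem 1). The MSE is governed by the Wiener–Kolmogorov predictor for the panel after independent noise has been added to each series. The forecaster does not choose the spectrum of this noise. The panel determines it, one frequency at a time. One consequence is that the MSE is asymptotically at least $p/(p-n)$ times the innovation variance.

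The third and main result gives *sharp conditions for benign overfitting* (Theorem 2). When the factors have a common strength $\psi\to\infty$, the gap to the oracle is, up to constant factors and an additive $o(1)$,
$$
\frac np+\min\Big\{1,\frac{p}{n\psi}\Big\}^2\Delta_f+\Delta_u .
$$
Here $\Delta_f$ and $\Delta_u$ are the losses from forecasting the target's common and idiosyncratic components with the filter that suits the average idiosyncratic spectrum.

Under serial independence $\Delta_u=0$. Lags then work throughout the LMNS window and, if the common component is predictable, nowhere else in our range. Under heterogeneous serial dependence $\Delta_u$ is positive, and it does not depend on $L$. The obstruction to lag expansion is thus a pooling bias, which arises only under the serial dependence that LMNS exclude.

We use the following notation. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symbol $\int$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$. For a sequence $x$ we put $\hat x(\omega)=\sum_kx_ke^{ik\omega}$. For a function $H$ we put $[H]_k=\int e^{-ik\omega}H$. Positive constants $c,C$ do not depend on $T$ and may change between lines.

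## 2 Model and pooled representation

### 2.1 A factor-driven panel

We observe $Y_1,\dots,Y_T\in\mathbb R^N$ generated by
$$
Y_t=\Lambda f_t+u_t,
$$
with $K$ latent factors. The target is the first series, $y_t=e_1'Y_t=\lambda_1'f_t+u_{1t}$. Spectral densities are normalized so that $\mathbb EY_{t+h}Y_t'=\int e^{ih\omega}S$. The model and the lag order may vary with $T$.

**Assumption 1.**

(i) The processes $f_t$ and $u_t$ are independent, centered, stationary and Gaussian. Their spectral densities $S_f$ and $S_u$ have eigenvalues in $[c,C]$ and are $C$-Lipschitz on the circle in operator norm.

(ii) $K$ is fixed, $\|\lambda_1\|\le C$, and $\psi:=\|\Lambda\|^2\le CN$.

Thus $S=\Lambda S_f\Lambda'+S_u$. The errors may be correlated across series and over time, and the panel need not follow a finite-order VAR.

The forecaster regresses $Y_t$ on $(Y_{t-1}',\dots,Y_{t-L}')'$ for $t=L+1,\dots,T$ by minimum-norm least squares. Put $n=T-L$ and $p=NL$. We evaluate the forecast of the next observation on the same path:
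$$
\mathrm{MSE}=\mathbb E(y_{T+1}-\widehat y_{T+1})^2 .
$$

**Assumption 2.** For a fixed $\delta\in(0,1/2)$:

(i) $L\to\infty$, $n\to\infty$ and $p\ge(1+\delta)n$;

(ii) $T^{1/2+\delta}\le N\le T^{1/\delta}$;

(iii) $\min\{L/T,\ \psi/N\}\le T^{-\delta}$.

Condition (ii) includes $N\asymp T$, the case emphasized by LMNS, as well as much narrower panels. Condition (iii) excludes only the combination of nearly pervasive factors with a lag order nearly proportional to $T$.

### 2.2 Pooled representation

**Proposition 1.** *For any data and $1\le L<T$, the ridgeless VAR($L$) forecast is $\widehat Y_{T+1}=\sum_{j=1}^n\alpha_jY_{T+1-j}$, where $\alpha\in\mathbb R^n$ is the minimum-norm minimizer of*
$$
\sum_{t=n+1}^T\Big\|Y_t-\sum_{j=1}^n\alpha_jY_{t-j}\Big\|^2 .
$$

For $N=1$ this is Proposition 2 of LMNS. It is also an instance of the equality of horizontal and vertical regressions in Shen, Ding, Sekhon and Yu (2023).

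The pooled regression has $n$ coefficients and $p$ observations, so $p\gg n$ is its classical regime. It also applies one filter to every series. These two features explain the benefit and the cost of adding lags.

## 3 Lag regularization

### 3.1 Lags as colored noise

Let $H$ be a spectral density that is bounded and bounded away from zero. Let $\sum_{k\ge1}\Phi_kX_{t-k}$ be the best linear predictor of a process $X_t$ with density $H$. Its prediction error filter is
$$
\Psi_H(\omega)=I-\sum_{k\ge1}\Phi_ke^{-ik\omega}.
$$
Define $\kappa(\omega)>0$ and $\gamma(\omega)\in(0,1)$ by
$$
\frac Ln\operatorname{tr}\big[S(S+\kappa I)^{-1}\big]=1,\qquad
\gamma=\frac Ln\operatorname{tr}\big[S^2(S+\kappa I)^{-2}\big]. \tag{3.1}
$$
The first equation has a unique solution because $p>n$. Let $\sigma^2=\operatorname{Var}(y_{T+1}\mid Y_t,\ t\le T)$ be the innovation variance given the infinite past.

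**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then:*

*(i) The forecast satisfies*
$$
\mathrm{MSE}=\int\frac{e_1'\,\Psi_{S+\kappa I}\,S\,\Psi_{S+\kappa I}^*\,e_1}{1-\gamma}+o(1). \tag{3.2}
$$

*(ii) $\mathrm{MSE}\ge\sigma^2p/(p-n)-o(1)$. Equality holds asymptotically if each $S(\omega)$ is a multiple of the identity.*

The numerator in (3.2) is the error spectrum of a forecaster who believes that every series contains extra noise with spectrum $\kappa$. The denominator accounts for estimation error.

### 3.2 Sharp conditions for oracle accuracy

**Assumption 3.** $\psi\to\infty$, and the smallest eigenvalue of $\Lambda'\Lambda$ is at least $c\psi$.

The oracle knows the model and observes the entire past of $f_t$ and $u_t$. Its MSE is $\sigma_*^2=\sigma_f^2+\sigma_u^2$, where
$$
\sigma_f^2=\operatorname{Var}(\lambda_1'f_{T+1}\mid f_t,\ t\le T),\qquad
\sigma_u^2=\operatorname{Var}(u_{1,T+1}\mid u_t,\ t\le T).
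$$
Let $s_1=e_1'S_ue_1$ be the target's idiosyncratic spectrum, and let $\bar s=N^{-1}\operatorname{tr}S_u$ be the panel average. Applying the scalar filter $\Psi_{\bar s}$ to the two components of the target causes the nonnegative losses
$$
\Delta_f=\int|\Psi_{\bar s}|^2\lambda_1'S_f\lambda_1-\sigma_f^2,\qquad
\Delta_u=\int|\Psi_{\bar s}|^2s_1-\sigma_u^2 .
$$
Neither depends on $L$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Then:*

*(i) With $\widetilde S_f=S_f+(p/n)\,\bar s\,(\Lambda'\Lambda)^{-1}$,*
$$
\mathrm{MSE}=\int\lambda_1'\Psi_{\widetilde S_f}S_f\Psi_{\widetilde S_f}^*\lambda_1
+\exp\Big(\int\log\bar s\Big)\int\frac{s_1}{\bar s}+O\Big(\frac np\Big)+o(1).
$$

*(ii) With $\mathcal E=n/p+\min\{1,p/(n\psi)\}^2\Delta_f+\Delta_u$,*
$$
c\,\mathcal E-o(1)\le \mathrm{MSE}-\sigma_*^2\le C\,\mathcal E+o(1).
$$
*In particular, $\mathrm{MSE}-\sigma_*^2\to0$ if and only if $\mathcal E\to0$.*

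### 3.3 Scenario I: serially independent errors

If $u_t$ is serially independent, then $\Psi_{\bar s}=1$ and $\Delta_u=0$. Moreover, $\Delta_f$ is the variance of the predictable part of $\lambda_1'f_{T+1}$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $u_t$ is serially independent, and $\Delta_f\ge c$. The ridgeless VAR($L$) attains the oracle MSE asymptotically if and only if $n\ll NL\ll n\psi$.*

For example, let $N\asymp T$ and $\psi\asymp T^a$ with $0<a<1$. Among all lag orders with $L\to\infty$ and $T-L\to\infty$, overfitting is benign exactly when $L=o(T^a)$. No artificial predictor is needed, and the factors may have dynamics of infinite order.

This is consistent with the eigenvalue identity of LMNS. The sum of the design eigenvalues is of order $NL(T-L)$, which is symmetric in $L$ and $T-L$. However, only $T-L$ nonzero eigenvalues share that sum. The proof of Lemma 3 shows that, with high probability, each is at least $cNL$.

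### 3.4 Scenario II: serially dependent errors

Kolmogorov's formula gives $\sigma_u^2\le\exp\int\log s_1$. Therefore
$$
\Delta_u\ge\exp\Big(\int\log s_1\Big)(\mathcal D-1),\qquad
\mathcal D=\frac{\int s_1/\bar s}{\exp\int\log(s_1/\bar s)} .
$$
By Jensen's inequality $\mathcal D\ge1$, with equality exactly when $s_1/\bar s$ is constant.

**Corollary 2.** *Suppose Assumptions 1 and 3 hold and $\liminf\mathcal D>1$. Then $\liminf(\mathrm{MSE}-\sigma_*^2)>0$ for every sequence of lag orders satisfying Assumption 2.*

As an example, let the target be standard white noise, independent of all other series. Let the other idiosyncratic errors be independent AR(1) processes with a common coefficient $a\in(-1,1)$. If $p/n\to\infty$, Theorem 2 gives $\mathrm{MSE}\to1+a^2$, whereas the zero forecast has MSE one. The VAR transfers the persistence of the other series to a target that has none.

### 3.5 Relation with the double descent literature

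For independent observations, an effective ridge penalty and a factor $1/(1-\gamma)$ are familiar from Dobriban and Wager (2018) and Hastie et al. (2022). Kobak, Lomond and Sanchez (2020) connect noise predictors with ridge regression. Bartlett et al. (2020) characterize benign overfitting, and Bunea, Strimas-Mackey and Wegkamp (2022) study it in factor regressions.

For dependent data, Nakakita and Imaizumi (2022) bound the risk of the interpolator. Carriero, Huber and Pettenuzzo (2026) examine the conditions of Bartlett et al. in macroeconomic factor panels. Exact ridge asymptotics are given by Atanasov, Zavatone-Veth and Pehlevan (2024), Moniri and Hassani (2024), and Lahiry and Tieplova (2026).

The closest of these is Atanasov et al., who allow the test point to be correlated with the sample. Their design has a separable covariance and is independent of the regression errors. In a VAR with many lags, the same observations make up the responses, the design and the test point. Nagel (2025) makes the related observation that an overparameterized forecast can inherit the persistence of its predictors.

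The classical theory of long autoregressions keeps $N$ fixed (Lewis and Reinsel, 1985; Ing and Wei, 2003). Block-Hankel matrices built from many mutually independent series are studied by Loubaton (2016) and Loubaton and Mestre (2017). Our first-order resolvent calculation follows their use of Gaussian integration by parts and Toeplitz approximation. Forecasting also requires control at zero penalty in the presence of diverging factor eigenvalues, and an analysis of resolvent entries at the finer scale $n^{-1/2}$.

## 4 Conclusion

Under Assumptions 1–3, lags regularize a large VAR as noise would, but that noise inherits the panel's average idiosyncratic spectrum. With serially independent errors, lags attain the oracle throughout the LMNS window. With heterogeneous serial dependence, they leave a bias that no admissible lag order removes.

The results are first order, and we do not claim rates for the $o(1)$ terms. They do not cover non-Gaussian data, bounded $L$ or $n$, the threshold $p/n\to1$, panels narrower than $T^{1/2+\delta}$, or pervasive factors combined with $L=T^{1-o(1)}$.

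## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\mathbf Y$ have blocks $Y_{T+1-l-j}$ for $1\le l\le L$ and $0\le j\le n$. Its $j$th column $\mathbf y_j$ is the predictor vector for $Y_{T+1-j}$, so the design is $X=(\mathbf y_1,\dots,\mathbf y_n)'$. The forecast is $(Y_T,\dots,Y_{L+1})(X^+)'\mathbf y_0$.

Since $(X^+)'=(X')^+$, the weight vector $(X^+)'\mathbf y_0$ is the minimum-norm minimizer of $\|\mathbf y_0-X'\alpha\|^2$. This is the stated criterion. ∎

### A.2 Normalization

Put $m=n+1$, $\rho=m/p$ and $\Sigma=I+\Lambda\Lambda'$. The function $g=\Sigma^{-1/2}S\Sigma^{-1/2}$ is $C$-Lipschitz with eigenvalues in $[c,C]$. Define
$$
D=(I+\rho\Sigma)^{1/2},\quad A=D^{-2},\quad M=(I-A)^{1/2},\quad G=MgM=\rho D^{-1}SD^{-1}.
$$
An $N\times N$ matrix acts blockwise on longer vectors.

Fix a $K$-dimensional *factor subspace* containing the columns of $\Lambda$. Call its orthogonal complement the *bulk*, with projector $\Pi$. On the bulk, $M^2=\rho/(1+\rho)$. Set $\varepsilon=\|M\|\sqrt{L/m}$. For large $T$,
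$$
\frac1{2N}\le\varepsilon^2\le\min\Big\{\frac Lm,\frac{1+\psi}N\Big\}\le CT^{-\delta},\qquad \frac Lm\operatorname{tr}M^2\le C. \tag{A.1}
$$

Let $W_k=p^{-1/2}D^{-1}Y_{T+1-k}$, so that $\mathbb EW_kW_l'=[G]_{k-l}/m$. Let $\bar Z$ have blocks $W_{l+j}$ for $0\le l\le L$ and $0\le j\le n$. Denote its top block row by $Z_0$ and the remainder by $Z=p^{-1/2}D^{-1}\mathbf Y$.

Write $\mathcal T_k(H)=([H]_{l-l'})$ for a Toeplitz matrix with $k$ block rows. For a matrix $X$ of the same size, put
$$
\langle X\rangle(\omega)=d_\omega^*Xd_\omega,\qquad d_\omega=k^{-1/2}(e^{-il\omega}I)_l .
$$
For deterministic real symmetric $X$ and deterministic $x,y$, expanding the covariances gives
$$
\mathbb E\bar ZX\bar Z'=\mathcal T_{L+1}(\langle X\rangle G),\qquad
\mathbb EZ'XZ=\mathcal T_m(\chi[X]),\qquad \chi[X]:=\frac Lm\operatorname{tr}(G\langle X\rangle), \tag{A.2}
$$
$$
m\,\mathbb E|x'\bar Zy|^2=\int\hat x^*G\hat x\,|\hat y|^2\le C\int\|M\hat x\|^2|\hat y|^2. \tag{A.3}
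$$
Each $W_k$ occurs at most $L$ times in $Z$. The covariance matrix of the entries of $Z$ therefore has norm at most $C\varepsilon^2$.

For an even function $0\le\varphi\le C$, define
$$
\mathcal H=\begin{pmatrix}A&Z\\Z'&-\mathcal T_m(\varphi)\end{pmatrix},\qquad
\mathcal R=\mathcal H^{-1}=\begin{pmatrix}P&B\\B'&-Q\end{pmatrix}.
$$
Then $Q=(\mathbf Y'\mathbf Y/p+\mathcal T_m(\varphi))^{-1}$, $B=A^{-1}ZQ$ and $P=A^{-1}-BZ'A^{-1}\succeq0$. Differentiating the inverse gives
$$
dB=P\,dZ\,Q-B\,dZ'B,\qquad dQ=-B'dZ\,Q-Q\,dZ'B. \tag{A.4}
$$
We take $\varphi=0$ unless stated otherwise.

Let $e_0$ be the first basis vector of $\mathbb R^m$, and put $b=Qe_0$ and $\beta=Be_0$. Since $\beta$ is odd in the data, $\mathbb E\beta=0$. The normal equations in Proposition 1 give $(1,-\alpha')'=b/Q_{00}$. Hence
$$
y_{T+1}-\widehat y_{T+1}=\sqrt m\,w_0'Z_0b/Q_{00},\qquad w_0:=\rho^{-1/2}De_1. \tag{A.5}
$$
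The vector $Mw_0=\Sigma^{1/2}e_1$ has bounded norm.

We use two standard facts from prediction theory (Wiener and Masani, 1957). First, $x=\Psi_H^*v$ uniquely minimizes $\int x^*Hx$ over $x=v+\sum_{k\ge1}x_ke^{ik\omega}$. It is characterized by
$$
[Hx]_k=0\quad\text{for all }k\ge1. \tag{A.6}
$$
Second, a scalar density $h$ satisfies $|\Psi_h|^2=\exp(\int\log h)/h$ and $\Psi_{hH}=\Psi_h\Psi_H$.

### A.3 Auxiliary lemmas

These lemmas are proved in Appendix B. Lemmas 3 and 4 use Assumptions 1 and 2.

**Lemma 1.** *Let $H$ be Hermitian, bounded by $C$ and $\ell$-Lipschitz, with $\ell\ge1$. Let $k\ge2$.*

*(i) Uniformly in $\omega$, $\|\mathcal T_k(H)d_\omega-d_\omega H(\omega)\|^2\le C\ell/k$ and $\langle\mathcal T_k(H)\rangle=H+O(\ell\log k/k)$. If $H\succeq cI$, then also $\langle\mathcal T_k(H)^{-1}\rangle=H^{-1}+O(\ell\log k/k)$.*

*(ii) If $H\succeq cI$ and $\ell\le C$, then $\mathcal T_\infty(H)^{-1}$ is bounded for the norm $(\sum_l(1+l)^2\|x_l\|^2)^{1/2}$. For scalar $H$, the transform of $\mathcal T_k(H)^{-1}e_0$ is within $C/k$ of $\Psi_H^*\exp(-\int\log H)$ in $L^2(d\omega)$.*

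**Lemma 2.** *Let $X$ be a centered Gaussian matrix with dimensions at most $T^C$ and $\|\mathbb EX'X\|+\|\mathbb EXX'\|\le C$. Suppose the covariance matrix of its entries has norm at most $\nu^2\le T^{-c}$. For $\nu^{1/5}\le t\le c$ and large $T$, with probability at least $1-2e^{-ct^4/\nu^2}$, all unit vectors $y$ satisfy*
$$
\lambda_{\min}(\mathbb EX'X)^{1/2}-\|\mathbb EXX'\|^{1/2}-t\le\|Xy\|\le\|\mathbb EX'X\|^{1/2}+\|\mathbb EXX'\|^{1/2}+t .
$$

**Lemma 3.** *For large $T$, $\mathbf Y$ has full column rank almost surely. For each fixed $r$ and large $T$, $\mathbb E\|Z\|^r+\mathbb E\|\mathcal R\|^r\le C_r$, uniformly in $0\le\varphi\le C$.*

**Lemma 4.** *Let $\varphi_1$ be even, nonnegative, bounded by $C$ and $C$-Lipschitz. For $t\in[0,1]$, let $q_t(\omega)$ solve $J_t(q_t,\omega)=n/m$, where*
$$
J_t(x,\omega)=xt\varphi_1+\frac Lm\operatorname{tr}\big[xG(A+xG)^{-1}\big].
$$

*(i) The function $q_t$ lies in $[c,C]$, is $C$-Lipschitz in $\omega$, and has two bounded derivatives in $t$. Also $\partial_xJ_t\ge c$ for bounded $x$. For $q:=q_0=1/(\rho\kappa)$,*
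$$
\partial_t\log q_t\big|_{t=0}=-\frac mn\frac{q\varphi_1}{1-\gamma},\qquad 1-\gamma\ge c,
$$
$$
q=1/\bar s+O(\rho+\varepsilon^2+1/m),\qquad\gamma=O(\rho+\varepsilon^2).
$$

*(ii) Let $w=(w_0,\dots,w_L)$ consist of the first $L+1$ coefficients of $\Psi_{A+qG}^*w_0$. Put $h_k=[G\hat w]_k$ and $\varphi_w=\hat w^*G\hat w$. Then*
$$
\sup\|M\hat w\|+\sum_k\|h_k\|+\int|\partial_\omega\varphi_w|^2\le C,\qquad \sum_{l=1}^L\|[(A+qG)\hat w]_l\|^2\le\frac C{L^2}.
$$
*The integral in (3.2) equals $\int\varphi_w|\Psi_\kappa|^2/(1-\gamma)+o(1)$.*

### A.4 Proof of Theorem 1

Part (ii) follows from part (i). Cauchy–Schwarz in (3.1) gives $\gamma\ge n/p$, and the numerator in (3.2) integrates to at least $\sigma^2$. Both bounds are equalities when $S(\omega)$ is a multiple of the identity. We now prove part (i).

#### Gaussian identities

Let $\bar Z^\circ$ be an independent copy of $\bar Z$, and let $\mathbb E^\circ$ be expectation over it. For a function $\xi$ of the data, put $|\nabla\xi|^2=\mathbb E^\circ|d\xi[\bar Z^\circ]|^2$. The Gaussian Poincaré inequality (Pisier, 1986) states that, for $r\ge2$,
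$$
\|\xi-\mathbb E\xi\|_{L^r}\le C_r\big\||\nabla\xi|\big\|_{L^r}.
$$
To justify this inequality and integration by parts here, first add a positive constant to $\varphi$. Lemma 3 allows that constant to tend to zero.

Since $d\mathcal R=-\mathcal R\,d\mathcal H\,\mathcal R$, every deterministic matrix $E$ satisfies
$$
\|\operatorname{tr}E\mathcal R-\mathbb E\operatorname{tr}E\mathcal R\|_{L^r}\le C_r\varepsilon\|E\|_F. \tag{A.7}
$$

We have $1/Q_{00}\le\|\mathbf y_0\|^2/p$, whose moments are bounded. Thus $\mathbb EQ_{00}\ge c$, and each moment of (A.5) is polynomially bounded. By (A.7), the event $|Q_{00}-\mathbb EQ_{00}|>\sqrt\varepsilon$ has probability smaller than any negative power of $T$. It follows that
$$
\mathrm{MSE}=(1+o(1))\frac{m\,\mathbb E(w_0'Z_0b)^2}{(\mathbb EQ_{00})^2}+o(1). \tag{A.8}
$$

Now integrate by parts in $AP+ZB'=I$ and $Z'B+\mathcal T_m(\varphi)Q=I$. With $\mathcal K=\mathbb E^\circ Z^\circ B'Z^\circ$, equations (A.2) and (A.4) give
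$$
\mathbb E[\mathcal T_L(A+\langle Q\rangle G)P]=I+\mathbb E\mathcal KB',\qquad
\mathbb E[\mathcal T_m(\varphi+\chi[P])Q]=I+\mathbb E\mathcal K'B. \tag{A.9}
$$
For real $x$, direct expansion gives $x'\mathcal Ky=m^{-1}\int\hat x^*G\check B\hat y$, where $\check B=\sum_{l,j}B_{lj}e^{i(l-j)\omega}$. Since $\|\check B\|\le\sqrt{Lm}\|B\|$,
$$
|x'\mathcal Ky|\le C\varepsilon\|B\|\int\|M\hat x\|\,|\hat y|. \tag{A.10}
$$

Finally, put $w_+=(w_1,\dots,w_L)$ and $\zeta=\bar Z'w=Z_0'w_0+Z'w_+$. Then
$$
\operatorname{Cov}(\zeta)=\mathcal T_m(\varphi_w)/m,\qquad \operatorname{Cov}(W_k,\zeta_j)=h_{k-j}/m .
$$
By passing to subsequences, it suffices to treat the following two cases.

#### Case I: $L\le T^{(1-\delta)/2}$

Put $\eta=\sqrt{L/m}+\log L/L$. Then $\varepsilon\le\sqrt{L/m}$ and $\eta\sqrt L\to0$.

**Step 1: the mean resolvent.** Take $\varphi=t\varphi_1$ as in Lemma 4. Write $\bar P=\mathbb EP$, $\bar Q=\mathbb EQ$ and $\bar q=\langle\bar Q\rangle$.

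By (A.1) and (A.7), $\langle Q\rangle(\omega)$ and $\chi[P](\omega)$ have variances $O(\varepsilon^2)$, uniformly in $\omega$. For a unit vector $x$,
$$
\mathbb E\|\mathcal T_L((\langle Q\rangle-\bar q)G)x\|^2\le\int\operatorname{Var}(\langle Q\rangle)\,\|G\hat x\|^2\le C\varepsilon^2.
$$
The same argument applies to $\chi[P]$. Cauchy–Schwarz, (A.9) and (A.10) therefore give, in operator norm,
$$
\mathcal T_L(A+\bar qG)\bar P=I+O(\varepsilon),\qquad \mathcal T_m(\varphi+\chi[\bar P])\bar Q=I+O(\varepsilon). \tag{A.11}
$$

Both factors in the second equation are bounded and positive semidefinite, so both are at least $cI$. In particular $\bar q\in[c,C]$. The function $\langle\bar P\rangle$ is a bounded trigonometric polynomial of degree less than $L$. Bernstein's inequality and (A.1) show that $\varphi+\chi[\bar P]$ is $CL$-Lipschitz.

Lemma 1(i) now gives $\varphi+\chi[\bar P]\ge c$, and then $\bar q(\varphi+\chi[\bar P])=1+O(\eta)$. Substituting the first equation of (A.11), we obtain
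$$
\bar q\,\big(\varphi+\chi[\mathcal T_L(A+\bar qG)^{-1}]\big)=1+O(\eta).
$$
Let $x=\max_\omega\bar q/q_t$, attained at $\omega_0$. Then $\mathcal T_L(A+\bar qG)^{-1}\succeq\mathcal T_L(A+xq_tG)^{-1}$. The map $\chi$ preserves order, so Lemma 1(i) gives $J_t(xq_t(\omega_0),\omega_0)\le1+C\eta$. By Lemma 4(i), $x\le1+C\eta$.

The same argument at the minimum gives the reverse bound. Together with (A.11) and Lemma 1(ii), this proves
$$
\bar q=q_t+O(\eta),\qquad \bar Q=\mathcal T_m(1/q_t)^{-1}+O(\eta),\qquad \bar Q_{00}=\exp\int\log q_t+O(\eta). \tag{A.12}
$$

**Step 2: differentiation in $t$.** Both $\bar Q_{00}$ and $\exp\int\log q_t$ have bounded second derivatives on $[0,1]$, by Lemmas 3 and 4. Difference quotients with step $\sqrt\eta$ show that their derivatives at zero differ by $O(\sqrt\eta)$.

Now $\partial_tQ_{00}=-b'\mathcal T_m(\varphi_1)b$ and $q/\exp\int\log q=|\Psi_\kappa|^2$. At $t=0$ we obtain
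$$
\frac{\mathbb E\,b'\mathcal T_m(\varphi_1)b}{(\mathbb EQ_{00})^2}=\int\frac{\varphi_1|\Psi_\kappa|^2}{1-\gamma}+o(1). \tag{A.13}
$$
This also holds for $\varphi_1=\varphi_w$. Indeed, by Lemma 4(ii), the Fejér mean of $\varphi_w$ of fixed order $k$ is admissible and is uniformly within $Ck^{-1/2}$ of $\varphi_w$. The two main terms in (A.13) are bounded linear functionals of $\varphi_1$ for the supremum norm. Let $T\to\infty$ and then $k\to\infty$.

**Step 3: the forecast error.** Return to $\varphi=0$. Let column $j$ of $\mathcal J$ be the derivative of $b$ in the direction $\operatorname{Cov}(Z,\zeta_j)$.

For a standard Gaussian vector $\xi$ and a vector field $F$ in the Gaussian Sobolev space $W^{1,2}$, the second-order Stein identity (Bellec and Zhang, 2021) is
$$
\mathbb E(\xi'F-\operatorname{div}F)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}[(\nabla F)^2].
$$
Express the data as a linear function of $\xi$, write $\zeta=U'\xi$, and take $F=Ub$. This gives
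$$
\mathbb E(\zeta'b-\operatorname{tr}\mathcal J)^2=m^{-1}\mathbb E\,b'\mathcal T_m(\varphi_w)b+\mathbb E\operatorname{tr}\mathcal J^2. \tag{A.14}
$$

Let $U_k$ be the $m\times m$ matrix with ones where $i-j=k$, and extend $b$ by zeros. By (A.4), $\mathcal J=-B'E_1-QE_2$, where
$$
(E_1)_{lj}=\frac1m\sum_kh_kb_{k+j-l},\qquad E_2=\frac1m\sum_k\sum_{l=1}^L(h_k'\beta_l)U_{k-l}.
$$
The $k$th summand of $E_1$ has rank at most $L$ and Frobenius norm at most $\sqrt L\|h_k\|\|b\|/m$. Hence the nuclear norm of $E_1$ is at most $CL\|b\|/m$.

By (A.7) and $\mathbb E\beta=0$, we have $\|h_k'\beta_l\|_{L^4}\le C\varepsilon\|h_k\|$. The matrices $U_k$ have disjoint supports, so
$$
\|E_2\|_F\le m^{-1/2}\sum_k\Big(\sum_l(h_k'\beta_l)^2\Big)^{1/2},
$$
which is $O(L/m)$ in $L^4$. It follows that $\mathbb E|\operatorname{tr}\mathcal J^2|\le CL^2/m^2=o(1/m)$.

Since $Zb=A\beta$ and $m^{-1}\operatorname{tr}(QU_k)=[\langle Q\rangle]_{-k}$,
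$$
\zeta'b-\operatorname{tr}\mathcal J-w_0'Z_0b
=\sum_{l=1}^L\beta_l'[(A+\bar qG)\hat w]_l+\sum_{k,l}(h_k'\beta_l)[\langle Q\rangle-\bar q]_{l-k}+\operatorname{tr}B'E_1.
$$
We bound the three terms on the right in $L^2$.

- The first is the inner product of $\beta$ with a deterministic vector. That vector has norm $O(\eta)$ by Lemma 4(ii) and (A.12), so the term is $O(\eta\varepsilon)$.
- Each Fourier coefficient of $\langle Q\rangle-\bar q$ is $O(\varepsilon/\sqrt m)$ in $L^4$, by (A.7). The second term is therefore $O(L\varepsilon^2/\sqrt m)$.
- The third is $O(L/m)$ by the nuclear norm bound.

All three are $o(m^{-1/2})$. Equations (A.8), (A.13) and (A.14), with Lemma 4(ii), prove (3.2).

#### Case II: $L>T^{(1-\delta)/2}$

Now $\rho\le T^{-\delta/2}$. The bounds of Step 3 are no longer sufficient. We instead show that the forecast error is nearly linear in the data.

Write $\xi\prec x$ if $\|\xi\|_{L^r}\le T^ax$ for every fixed $r$ and $a>0$ and all large $T$. This notation and the iteration below follow the practice of the local law literature (Erdős, Knowles and Yau, 2013). Such bounds are preserved by products and by maxima over polynomially many variables. By Bernstein's inequality, they also extend from fixed $\omega$ to the supremum of a trigonometric polynomial of degree at most $T$.

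Throughout this case, $\theta=T^{-c}$ for a sufficiently small fixed $c>0$.

**Step 1: an approximate inverse.** Put $\widetilde Q=\mathcal T_m(\bar s)^{-1}$, $\tilde b=\widetilde Qe_0$ and $V=\mathbf Y'\Pi\mathbf Y/p$. The matrix $X=p^{-1/2}\Pi\mathbf Y\widetilde Q^{1/2}$ has $\mathbb EX'X=I+O(1/N)$, $\|\mathbb EXX'\|\le C\rho$ and $\nu^2\le C/N$. Lemma 2 gives $\|V\widetilde Q-I\|\prec\theta$.

For any $z$,
$$
\mathcal H\begin{pmatrix}A^{-1}\Pi Z\widetilde Qz\\-\widetilde Qz\end{pmatrix}=\begin{pmatrix}-(I-\Pi)Z\widetilde Qz\\V\widetilde Qz\end{pmatrix}.
$$
Subtract this identity from the stacked vector $(x,z)$, apply $\mathcal R$, and use $\|M\Pi\|\le\sqrt\rho$. For all $x$ and $z$, possibly random, we get
$$
\|M(Px+Bz)\|+\|B'x-(Q-\widetilde Q)z\|\le2\|\mathcal R\|\,\|x+(I-\Pi)Z\widetilde Qz\|+\xi_0\|z\|, \tag{A.15}
$$
where $\xi_0\prec\theta$ does not depend on $x$ or $z$.

For deterministic $z$, (A.3) gives $\|(I-\Pi)Z\widetilde Qz\|\prec\varepsilon\|z\|$. Taking $x=0$ yields
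$$
\|MBz\|\prec\theta\|z\|,\qquad\|b-\tilde b\|\prec\theta. \tag{A.16}
$$
For deterministic $x$ in the bulk, (A.3) and the formulas for $P$ and $B$ give
$$
\|Z'A^{-1}x\|+\|B'x\|+\|MPx\|\prec\sqrt\rho\,\|x\|. \tag{A.17}
$$

Next, decompose
$$
M\langle P\rangle M=\rho\Pi+M\langle P\rangle M(I-\Pi)-(Md_\omega^*B)(Z'A^{-1}d_\omega M\Pi).
$$
The second term has rank at most $K$ and norm $\prec\|M\|^2$. By (A.17), both factors in the last term have squared Frobenius norm $\prec N\rho^2+\|M\|^2$. Multiplying by $(L/m)g$ and taking the trace gives
$$
|\chi[P](\omega)-\bar s(\omega)|\prec\rho+\varepsilon^2\le\theta. \tag{A.18}
$$

**Step 2: uniform bounds in frequency.** Put $b_\infty=\sup|\hat b|$ and $\beta_\infty=\sup\|M\hat\beta\|$. We claim that
$$
b_\infty\prec1,\qquad\beta_\infty\prec\theta. \tag{A.19}
$$
Suppose that $b_\infty+\beta_\infty\prec\Xi$ for a deterministic $\Xi\ge1$. By Lemma 3, this holds for $\Xi=\sqrt T$.

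By (A.4), $d(x'\beta)=(Px)'dZ\,b-\beta'dZ\,B'x$. Hence (A.3) gives
$$
\sqrt m\,|\nabla(x'\beta)|\le C\|MPx\|b_\infty+C\|B'x\|\beta_\infty .
$$
Take $x=(e^{il\omega}Mv)_l$, where $v$ is a unit eigenvector of $M$, and use $\mathbb E\beta=0$. For $v$ in the bulk, the Poincaré inequality and (A.17) give $|v'M\hat\beta(\omega)|\prec\rho\sqrt{L/m}\,\Xi$. For $v$ in the factor subspace, the bound is $\varepsilon\Xi$. Summing squares over an eigenbasis gives
$$
\beta_\infty\prec(\rho+\varepsilon^2)^{1/2}\Xi\le\theta\Xi .
$$

Now take $z=(e^{ij\omega})_j$, so that $z'b=\hat b(\omega)$. We have $d(z'b)=-(Bz)'dZ\,b-\beta'dZ\,Qz$. By (A.3), (A.16) and the bound just obtained,
$$
|\hat b(\omega)-\mathbb E\hat b(\omega)|\prec\theta\Xi .
$$

To bound the mean, put $y=\widetilde Qz$. Lemma 1(i) gives $\|y-z/\bar s(\omega)\|\le C$. The $L^1$ bound for the Dirichlet kernel then gives $\int|\hat y|\le C\log T$. Multiply the second identity in (A.9) by $y'$ on the left and $e_0$ on the right:
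$$
\mathbb E\hat b(\omega)=y'e_0-\mathbb E\,y'\mathcal T_m(\chi[P]-\bar s)b+\mathbb E\,\beta'\mathcal Ky .
$$
By (A.10) and (A.18), the right side is $\prec1+\theta\Xi$.

We have shown that $b_\infty+\beta_\infty\prec\Xi$ implies $b_\infty\prec1+\theta\Xi$ and $\beta_\infty\prec\theta\Xi$. A bounded number of iterations proves (A.19).

**Step 3: linearizing the forecast.** We first show that
$$
\|Aw_++(I-\Pi)Z\widetilde Q\zeta\|\prec\theta. \tag{A.20}
$$
By Lemma 4(ii), $Aw_+$ is within $C/L$ of $-([qG\hat w]_l)_{l=1}^L$. The bulk part of this vector has norm $O(\sqrt\rho)$.

By (A.2), $\mathbb EZ\widetilde Q\zeta=([\langle\widetilde Q\rangle G\hat w]_l)_{l=1}^L$. By Lemmas 1(i) and 4(i), replacing $\langle\widetilde Q\rangle$ with $q$ changes this vector by at most $C\|M\|(\rho+\varepsilon^2+\log m/m)$. This is $O(\theta)$, because $\|M\|/\sqrt m\le\varepsilon$.

Finally, each of the $KL$ factor coordinates of $Z\widetilde Q\zeta$ is a Gaussian quadratic form. Its variance is at most $C\|M\|^2\|\widetilde Q\|_F^2/m^2\le C\|M\|^2/m$. All centered moments of such forms are comparable, so the total fluctuation is $\prec\varepsilon$. This proves (A.20).

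Put $z=Z_0'w_0$, and note that $\|z\|+\|\zeta\|\prec1$. Since $PA+BZ'=I$, we have $Bz+w_+=PAw_++B\zeta$. Equations (A.15) and (A.20) therefore give $\|M(Bz+w_+)\|\prec\theta$.

The variable $\xi=w_0'Z_0b-\zeta'\tilde b$ is odd in the data, so $\mathbb E\xi=0$. By (A.4),
$$
d\xi=w'\,d\bar Z\,(b-\tilde b)-(Bz+w_+)'dZ\,b-\beta'dZ\,Qz.
$$
Applying (A.3), (A.16) and (A.19), we find
$$
\sqrt m\,|\nabla\xi|\le C\big(\|b-\tilde b\|+\|M(Bz+w_+)\|b_\infty+\beta_\infty\|Qz\|\big)\prec\theta.
$$
Thus $m\mathbb E\xi^2\to0$, and
$$
m\,\mathbb E(w_0'Z_0b)^2=\tilde b'\mathcal T_m(\varphi_w)\tilde b+o(1).
$$
Also $\mathbb EQ_{00}=\widetilde Q_{00}+o(1)$ by (A.16). Lemma 1(ii) and (A.8) give $\mathrm{MSE}=\int\varphi_w|\Psi_{\bar s}|^2+o(1)$.

In this case $\gamma\to0$ and $|\Psi_\kappa|^2-|\Psi_{\bar s}|^2\to0$ uniformly, by Lemma 4(i). Lemma 4(ii) now yields (3.2). ∎

### A.5 Proof of Theorem 2

Write $\|\cdot\|_2$ for the $L^2(d\omega)$ norm. Call a function *causal* if it contains only the terms $e^{ik\omega}$ with $k\ge1$.

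**Part (i).** By Lemma 4(i), uniformly in $\omega$,
$$
\kappa\asymp\frac pn,\qquad \kappa=\frac pn\,\bar s\,\big(1+O(n/p)+o(1)\big),\qquad\frac1{1-\gamma}=1+O(n/p)+o(1). \tag{A.21}
$$
Let $H_1=\Lambda S_f\Lambda'+\kappa I$, $H_2=H_1+S_u$ and $x_i=\Psi_{H_i}^*e_1$. The density $H_1$ is block diagonal with respect to the factor subspace and the bulk. Therefore
$$
x_1=\Lambda(\Lambda'\Lambda)^{-1}z_\kappa+\Psi_\kappa^*\,\Pi e_1,\qquad z_\kappa=\Psi^*_{S_f+\kappa(\Lambda'\Lambda)^{-1}}\lambda_1.
$$
Put $\tau=p/(n\psi)$. The density defining $z_\kappa$ has all its eigenvalues of order $1+\tau$. Comparison with the constant function $\lambda_1$ gives $\|z_\kappa\|_2\le C$. Hence $\Lambda'x_1=z_\kappa$ and $\|x_1-\Psi_\kappa^*e_1\|_2\le C\psi^{-1/2}$.

For causal $v$, (A.6) gives
$$
\int v^*H_2(x_1-x_2)=\int v^*(H_2-H_1)x_1,\qquad \int v^*H_1(x_1-x_2)=\int v^*(H_2-H_1)x_2. \tag{A.22}
$$
Taking $v=x_1-x_2$ in the first identity gives $\|x_1-x_2\|_2\le Cn/p$. Taking $v=(I-\Pi)(x_1-x_2)$ in the second gives $\|v\|_2\le C/\psi$. Thus $\|\Lambda'(x_1-x_2)\|_2\le C\psi^{-1/2}$. Theorem 1 now implies
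$$
\mathrm{MSE}=\int z_\kappa^*S_fz_\kappa+\int|\Psi_\kappa|^2s_1+O(n/p)+o(1).
$$

Let $z=\Psi_{\widetilde S_f}^*\lambda_1$. Apply the first identity in (A.22) to the two densities defining $z$ and $z_\kappa$. With (A.21), it gives $\|z-z_\kappa\|_2=O(n/p)+o(1)$. The same bound holds for $|\Psi_\kappa|^2-|\Psi_{\bar s}|^2$, uniformly in $\omega$. This proves (i).

**Part (ii).** Put $z_0=\Psi_{S_f}^*\lambda_1$, $z_\infty=\Psi_{\bar s}^*\lambda_1$ and $\Omega=\psi\bar s(\Lambda'\Lambda)^{-1}$. Then $\widetilde S_f=S_f+\tau\Omega$, and $\Omega$ has eigenvalues in $[c,C]$. Orthogonality gives
$$
\int z^*S_fz-\sigma_f^2\asymp\|z-z_0\|_2^2,\qquad\Delta_f\asymp\|z_\infty-z_0\|_2^2.
$$
Since $z_\infty=\Psi_\Omega^*\lambda_1$, every causal $v$ satisfies
$$
\int v^*(S_f+\tau\Omega)(z-z_0)=\tau\int v^*\Omega(z_\infty-z_0).
$$
The choices $v=z-z_0$ and $v=z_\infty-z_0$ show that $\|z-z_0\|_2\asymp\frac\tau{1+\tau}\|z_\infty-z_0\|_2$. Part (i) therefore becomes
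$$
\mathrm{MSE}-\sigma_*^2=\mathcal B+\Delta_u+O(n/p)+o(1),\qquad\mathcal B\asymp\min\{1,\tau\}^2\Delta_f .
$$
This proves the upper bound. It also gives the lower bound $\mathcal B+\Delta_u-Cn/p-o(1)$.

Because $\sigma^2\ge\sigma_*^2\ge c$, Theorem 1(ii) gives a second lower bound, $cn/p-o(1)$. A convex combination of the two, with a small fixed weight on the first, is at least $c\mathcal E-o(1)$. ∎

Corollaries 1 and 2 follow directly from part (ii).

## Appendix B. Additional proofs

### Proof of Lemma 1

**Part (i).** Write $\mathcal T=\mathcal T_k(H)$ and $E=\mathcal Td_\omega-d_\omega H(\omega)$. The Fejér kernel satisfies $F_k(a)\le C\min\{k,1/(ka^2)\}$. Integrating over $a$,
$$
\|E\|^2\le\int F_k(a)\|H(\omega+a)-H(\omega)\|^2\le\frac{C\ell}k,
$$
$$
\|d_\omega^*E\|\le\int F_k(a)\|H(\omega+a)-H(\omega)\|\le\frac{C\ell\log k}k .
$$
The claim about the inverse follows from
$$
\langle\mathcal T^{-1}\rangle=H^{-1}-H^{-1}d_\omega^*EH^{-1}+H^{-1}E^*\mathcal T^{-1}EH^{-1}.
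$$

**Part (ii).** Let $O_a$ multiply coordinate $l$ by $e^{ila}$. Conjugation by $O_a$ shifts the symbol, so it changes $\mathcal T_\infty(H)^{-1}$ by at most $C|a|$ in norm. If $x=\mathcal T_\infty(H)^{-1}y$, then
$$
\|O_ax-x\|\le C\|O_ay-y\|+C|a|\|y\|.
$$
Divide by $|a|$ and apply Fatou's lemma as $a\to0$. This gives the weighted bound.

In the scalar case, (A.6) shows that $\mathcal T_\infty(H)^{-1}e_0$ has the stated transform. By the weighted bound, its tail beyond $k$ has norm $O(1/k)$. Its truncation therefore solves the finite system up to an error $O(1/k)$. ∎

### Proof of Lemma 2

We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023). Let $\mathcal X=A_0+\sum_i\xi_iA_i$ be self-adjoint of size $d$, with independent standard normal $\xi_i$. Let $\mathcal X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with free semicircular $s_i$. Put $\varsigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v^2=\|\operatorname{Cov}(\mathcal X)\|$. Their theorem implies that, with probability at least $1-e^{-x^2}$, every eigenvalue of $\mathcal X$ is within
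$$
C\{(v\varsigma)^{1/2}(\log d)^{3/4}+vx\}
$$
of the spectrum of $\mathcal X_{\rm free}$.

Write $X=\sum_i\xi_iX_i$, and realize $s_i=a_i+a_i^*$ with creation operators satisfying $a_i^*a_j=\delta_{ij}$. The operator $\sum_iX_i\otimes a_i$ has Gram operator $\mathbb EX'X\otimes1$. The operator $\sum_iX_i\otimes a_i^*$ has norm $\|\mathbb EXX'\|^{1/2}$. By the triangle inequality, $X_{\rm free}$ satisfies the asserted bounds with $t=0$.

The upper bound follows by applying the cited theorem to the self-adjoint dilation of $X$.

For the lower bound, assume that $s_0=\lambda_{\min}(\mathbb EX'X)^{1/2}-\|\mathbb EXX'\|^{1/2}$ is positive. Apply the theorem to $\begin{pmatrix}I&X\\X'&-I\end{pmatrix}$ with $x=ct^2/\nu$. A Schur complement shows that the free version has no spectrum in $(-\sqrt{1+s_0^2},1)$. The random matrix has the eigenvalue $-\sqrt{1+s^2}$, where $s=\min_{\|y\|=1}\|Xy\|$. For small enough $c$, this gives $s^2\ge s_0^2-t^2$, and hence $s\ge s_0-t$. ∎

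### Proof of Lemma 3

**Step 1: the bulk.** Let $\mathbf Y_b$ consist of the bulk coordinates of $\mathbf Y$, and let $s_b$ be its smallest singular value. The underlying process has dimension $N_b=N-K$. Its density $S_b$ is $C$-Lipschitz with eigenvalues in $[c,C]$.

For $X=(N_bL)^{-1/2}\mathcal T_L(S_b)^{-1/2}\mathbf Y_b$, the calculation in (A.2) and Lemma 1(i) give
$$
\mathbb EX'X=I+O(\log L/L),\qquad\mathbb EXX'=\frac m{N_bL}I\preceq(1-c)I.
$$
Here $\nu^2\le C/N$. Lemma 2 yields
$$
\mathbb P(s_b^2<cp)\le2e^{-cN}. \tag{B.1}
$$

**Step 2: negative moments.** Let $y(z)$ be a polynomial with at most $T$ coefficients, and measure polynomials by the Euclidean norm of their coefficients. If $|a|\le1$ and $x=(z-a)y$, then $y_j=\sum_{i\ge0}a^ix_{j+1+i}$, so $\|y\|\le T\|x\|$. Reversing the coefficients handles $|a|>1$. In both cases,
$$
\|(z-a)y\|\ge(1+|a|)\|y\|/(2T).
$$
Factoring a polynomial $x$ of degree less than $k$ now gives
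$$
\|xy\|\ge(2T)^{-k}\|x\|\|y\|\quad\text{whenever }\deg(xy)<T. \tag{B.2}
$$

Keep only the first $k=\min\{L,\lceil2m/N_b\rceil\}$ block rows of $\mathbf Y_b$, and call the result $\mathbf Y_c$. It has $d=N_bk\ge(1+2c_1)m$ rows, for some $c_1>0$.

For a unit vector $y$, apply (B.2) coordinatewise in the variance formula underlying (A.3). This gives $\operatorname{Cov}(\mathbf Y_cy)\succeq c(2T)^{-2k}I$. Bounding the Gaussian density, we obtain
$$
\mathbb P(\|\mathbf Y_cy\|\le2t)\le\big(Ct(2T)^k\big)^d.
$$
For $0<t<1$, put $R=T^Ct^{-c_1}$ and take a $(t/R)$-net of the unit sphere. Then
$$
\mathbb P(s_b\le t)\le(3R/t)^m\big(Ct(2T)^k\big)^d+\mathbb P(\|\mathbf Y_c\|>R)\le(T^{Ck}t^c)^d+Ce^{-t^{-c_1}}.
$$
In particular, $s_b>0$ almost surely. Since $d\to\infty$, integration gives $\|1/s_b\|_{L^r}\le T^{Ck}$ for each fixed $r$ and large $T$.

Assumption 2(ii) implies $k\log T=o(N)$. Together with (B.1) and Cauchy–Schwarz, this shows that $p/s_b^2$ has bounded moments. The same is then true of $\|Q\|\le p/s_b^2$.

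**Step 3: the full inverse.** By (A.1), (A.2) and Lemma 2, $\|Z\|\le C$ outside an event of probability $e^{-T^c}$. As the norm of a Gaussian matrix, $\|Z\|$ then has bounded moments.

Let $Z_1$ contain the rows of $Z$ in those eigendirections where $A<1/3$, and let $Z_2$ contain the rest. There are at most $K$ such directions. If there are any, then $\|M\|^2>2/3$, so
$$
\mathbb EZ_1Z_1'\succeq cI,\qquad\|\mathbb EZ_1'Z_1\|\le CL/m\le C\varepsilon^2.
$$
Apply Lemma 2 to $Z_1'$ and use (B.1). Outside an event of probability $e^{-T^c}$,
$$
\|Z\|\le C,\qquad Z'Z\succeq cI,\qquad Z_1Z_1'\succeq cI .
$$

When these bounds hold, let $v=(x,y)$ and $\mathcal Hv=a=(a_1,a_2)$. Then
$$
x'Ax+y'\mathcal T_m(\varphi)y=x'a_1-y'a_2\le\|v\|\|a\|.
$$
This bounds $\|x_2\|^2$, $\|Ax\|^2$ and $\|\mathcal T_m(\varphi)y\|^2$ by $C\|v\|\|a\|$. The equations
$$
Zy=a_1-Ax,\qquad Z_1'x_1=a_2+\mathcal T_m(\varphi)y-Z_2'x_2
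$$
then give $\|v\|^2\le C\|a\|^2+C\|v\|\|a\|$. Thus $\|\mathcal R\|\le C$.

On the exceptional event, the block formulas give $\|\mathcal R\|\le T^C(1+\|Z\|^2)(1+\|Q\|)$. Its contribution to each moment is negligible. ∎

### Proof of Lemma 4

**Part (i).** Let $\mu_i$ be the eigenvalues of $\rho S(\omega)$. Then
$$
J_t(x,\omega)=xt\varphi_1+\frac Lm\sum_i\frac{x\mu_i}{1+x\mu_i}.
$$
Comparison with (3.1) gives $q_0=1/(\rho\kappa)$.

All $\mu_i$ are at least $c\rho$, and all but the largest $K$ are at most $C\rho$. For bounded $x$, the largest $K$ contribute $O(\varepsilon^2)$ to $J_t$. Hence, for bounded $x$,
$$
\frac{cx}{1+cx\rho}\le J_t\le Cx+C\varepsilon^2,\qquad \partial_xJ_t\ge\frac{c}{(1+Cx)^2}.
$$
The lower bound on $J_t$ holds for all $x>0$. Since $\rho$ is bounded away from one, it follows that $q_t\in[c,C]$.

For $x\in[c,C]$ we have $A+xG\succeq cI$. Write the trace in $J_t$ as $\operatorname{tr}[I-A(A+xG)^{-1}]$. The nuclear norm of $G(\omega)-G(\omega')$ is at most $C|\omega-\omega'|\operatorname{tr}M^2$. By (A.1), $J_t$ is $C$-Lipschitz in $\omega$, and therefore so is $q_t$.

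At $t=0$ we have $q\,\partial_xJ_0(q)=(n/m)(1-\gamma)$. In general $|\partial_x^2J_t|\le2J_t/x^2$. These facts give $1-\gamma\ge c$ and, by implicit differentiation, the claims about $t$.

Finally, $S-S_u$ is positive semidefinite of rank at most $K$. By interlacing, the smallest $N-K$ of the $\mu_i$ sum to $\rho(N\bar s+O(1))$. Thus $n/m=q\bar s+O(\rho+\varepsilon^2)$. The same split of the eigenvalues gives $\gamma=O(\rho+\varepsilon^2)$.

**Part (ii).** Put $H=A+qG$ and $x=\Psi_H^*w_0=\sum_{l\ge0}w_le^{il\omega}$. Since $A$ is constant, (A.6) gives
$$
(w_l)_{l\ge1}=-\mathcal T_\infty(H)^{-1}\big([qMg\Sigma^{1/2}e_1]_l\big)_{l\ge1}.
$$
The function in brackets is bounded and $C$-Lipschitz. Lemma 1(ii) gives $\sum_{l\ge1}l^2\|w_l\|^2\le C$.

It follows that $M\hat w$, $G\hat w$ and $\varphi_w$ are bounded and have derivatives bounded in $L^2(d\omega)$. Cauchy–Schwarz then bounds $\sum_k\|h_k\|$. The difference $x-\hat w$ is $O(1/L)$ in $L^2(d\omega)$ and $O(L^{-1/2})$ uniformly. The first of these bounds and (A.6) give the estimate for $[H\hat w]_l$.

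Since $H=D^{-1}(I+S/\kappa)D^{-1}$, we have $x=\rho^{-1/2}D\Psi_{I+S/\kappa}^*e_1$. Hence, uniformly in $\omega$,
$$
\varphi_w=e_1'\Psi_{I+S/\kappa}S\Psi_{I+S/\kappa}^*e_1+o(1).
$$
The last assertion follows from $\Psi_{S+\kappa I}=\Psi_\kappa\Psi_{I+S/\kappa}$. ∎
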